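# How Much Information Do Completely Uncoupled Dynamics Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Players who observe only their own actions and payoffs cannot be sure to reach a pure Nash equilibrium of a generic game. They can if each is first told his index, or the number of players. We ask how little they may be told, when each player's message is an arbitrary function of everything except the payoffs of the others.

For games with at most $P$ players, the least number of different messages is the inverse Ackermann function of $P$, up to an additive constant. Thus three messages are enough for four billion players. Yet no fixed number of messages is enough for all games, even if each is computed from its recipient's entire payoff function.

## 1 Introduction

A dynamic is *uncoupled* if no player's behavior depends on the payoff functions of the others. Hart and Mas-Colell [8] showed that such dynamics can find a pure Nash equilibrium (PNE) whenever there is one. A dynamic is *completely uncoupled* if each player knows only his action set and his own past actions and payoffs. For generic games the following is known:

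- Trial-and-error learning (Young [13]) plays a PNE in all but an arbitrarily small fraction of the periods.
- Babichenko [1] showed that with finite memory this fraction cannot be reduced to zero. The journal version [2] rules out almost sure convergence of play with any amount of memory. The reason is that two players may happen to act in unison until learning has ended, and so be mistaken for one.
- The obstacle disappears with suitable *additional uncoupled information*, that is, an initial message that does not depend on the other players' payoffs. Either the player's index or the number of players will do [1, Theorem 10].

With at most $P$ players, these two examples use $P$ and $P-1$ different messages, while the negative result says only that one message is not enough. This suggests two questions:

1. Is a fixed number of messages enough for all $P$? For example, would one well-chosen bit about a player's own payoff function suffice?
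2. If not, how fast must the number of messages grow?

The answer to the first question is no. The answer to the second is given in the following table, where $\alpha$ is the inverse Ackermann function and $k_0$ is an absolute constant.

| Uncoupled information | Messages needed, by [1] | Messages needed, by this paper |
|---|---|---|
| Arbitrary | between $2$ and $P-1$ | between $\alpha(P)-k_0$ and $\alpha(P)$ |
| The same for all players | between $2$ and $P-1$ | exactly $P-1$ |

Most of the work is in the lower bound. As in [1], we hide a small game inside a large one, so that groups of players imitate single players. An imitator must now receive the same message as the player he imitates, and this requirement is circular. The choice of who imitates whom determines which payoffs are copied from the small game, and these payoffs affect the messages. We break the circle with random payoffs. Players whose messages are predictable are matched in bulk. The others can be made to receive any of several messages, and assigning them at random conceals the location of the small game.

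Related questions arise in distributed computing. Anonymous stations that do not know their number cannot choose distinct names without risk of error (see Chlebus, De Marco and Talo [4]). Gorain and Pelc [7] showed that deterministic size discovery in radio networks of maximum degree $\Delta$ needs labels of $\Theta(\log\log\Delta)$ bits. Czerner and Esparza [5] used Dickson's lemma to obtain an inverse Ackermann lower bound for population protocols, which Leroux [10] later improved. These works have no counterpart of messages that depend on payoffs. Our upper bound combines the signalling method of [1] with the long antichains of Moreno Socías [11].

Section 2 describes the model. Section 3 states the impossibility result, and Section 4 the possibility results. The proofs are in Section 5, and Section 6 contains some remarks.

## 2 The Model

### 2.1 The Game

Write $[n]=\{1,\dots,n\}$. A game $u=(u^1,\dots,u^n)$ has $n\ge2$ players. Player $i$ has a finite ordered action set $A^i$ and a payoff function $u^i$ on $A=A^1\times\dots\times A^n$. Constants $T\ge 2$ and $M>0$ are fixed throughout.

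Following [1], let $\mathcal D_\delta(P)$ be the class of games in which:

- there are at most $P$ players, each with between $2$ and $T$ actions;
- all payoffs lie in $[-M,M]$;
- the payoffs of any one player at two different profiles differ by at least $\delta$.

"Almost every game" refers to Lebesgue measure, for each $A$ separately.

### 2.2 Information and Strategy Mappings

An *information function with $k$ messages* gives each player $i$ of each game $u$ a message $c^i(u)\in[k]$. It is *uncoupled* if $c^i(u)$ depends only on $i$, $A$ and $u^i$. In particular it may depend on $n$.

The game is played repeatedly. A *strategy* assigns a mixed action to every finite sequence of own actions and own payoffs. It has *finite memory* if a finite automaton, possibly with random transitions, implements it. A *strategy mapping* assigns a strategy to every pair consisting of an action set and a message. Players randomize independently. Information functions and strategies are Borel measurable.

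### 2.3 Types of Convergence

A strategy mapping, together with an information function, *succeeds* in a game if at least one of the following holds:

(F) The strategies have finite memory, and almost surely the frequency of periods in which a PNE is played tends to 1.

(C) Almost surely a single PNE is played from some period on.

Let $\kappa(P)$ be the least $k$ with the following property. For every $\delta>0$, some uncoupled information function with $k$ messages and some strategy mapping succeed in almost every game of $\mathcal D_\delta(P)$ that has a PNE.

Our constructions satisfy both (F) and (C), in every such game. So our bounds do not depend on which version of the definition is chosen.

### 2.4 The Ackermann Function

Let $\mathrm{Ack}(0,t)=t+1$, $\mathrm{Ack}(d+1,0)=\mathrm{Ack}(d,1)$, and $\mathrm{Ack}(d+1,t+1)=\mathrm{Ack}(d,\mathrm{Ack}(d+1,t))$. Put
$$\alpha(P)=\min\{d:\mathrm{Ack}(d,d)\ge P\}.$$

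## 3 Impossibility Result

**Theorem 1** *There is an absolute constant $k_0$ with the following property. If $k<\alpha(P)-k_0$ and $\delta$ is small enough, then no uncoupled information function with $k$ messages and no strategy mapping succeed in almost every game of $\mathcal D_\delta(P)$ that has a PNE. This holds already for games with two actions per player.*

**Corollary 2** *If the number of players is not bounded, then no uncoupled information function with finitely many messages allows success in almost every game that has a PNE.*

Uncoupledness is essential. In a two-action game, one bit that depends on all the payoffs can simply tell each player his equilibrium action.

## 4 Possibility Results

Call an information function *positional* if $c^i(u)$ depends only on $n$ and $i$. Its *census* $x_n$ is the vector whose $c$-th coordinate is the number of players who receive message $c$ in an $n$-player game. Write $x\preceq y$ if $x\le y$ coordinatewise and $x$ and $y$ have the same support.

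**Theorem 3** *Let a positional information function be given.*

*1) Suppose there are no $2\le m<n\le P$ with $x_m\preceq x_n$. Then for every $\delta>0$ some strategy mapping satisfies (F) and (C) in every game of $\mathcal D_\delta(P)$ that has a PNE.*

*2) Otherwise, for small $\delta$, no strategy mapping succeeds in almost every two-action game of $\mathcal D_\delta(P)$ that has a PNE.*

**Theorem 4** *The condition in part 1 of Theorem 3 can be met with two messages for $P=6$, with three messages for $P=2^{32}-1$, and with $k\ge3$ messages for $P=\mathrm{Ack}(k,k)$.*

Together with Theorem 1, this gives the main result.

**Corollary 5** *For every $P\ge8$, $\ \alpha(P)-k_0\le\kappa(P)\le\alpha(P)$.*

The saving is possible only because different players get different messages.

**Corollary 6** *If in each game all players must receive the same uncoupled message, then $P-1$ messages are necessary and sufficient.*

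## 5 Proofs

In the impossibility proofs all players have the same two actions, so a player's strategy depends only on his message. We identify a profile with the set $S\subseteq[n]$ of players who use the second action.

A *table on $[n]$* is an injective real function $w$ on the subsets of $[n]$. Its *order* is the ranking of these subsets by $w$. A set $S$ is a *local maximum* of $w$ if $w(S)>w(S\triangle\{i\})$ for all $i$.

An *ordinal labeling* assigns a *color* $c_{n,i}(w)\in[k]$ to each $2\le n\le P$, $i\in[n]$ and table $w$ on $[n]$, depending on $w$ only through its order.

A *trap* for the labeling consists of numbers $2\le m<n\le P$, a surjection $\pi:[n]\to[m]$, a table $v$ on $[m]$, and tables $u^1,\dots,u^n$ on $[n]$, such that:

(T1) $u^i(\pi^{-1}J)=v(J)$ for all $i$ and all $J\subseteq[m]$.

(T2) $c_{n,i}(u^i)=c_{m,\pi(i)}(v)$ for all $i$.

(T3) The game $u=(u^1,\dots,u^n)$ has a PNE.

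(T4) If $J$ is a local maximum of $v$, then $\pi^{-1}J$ is not a PNE of $u$.

**Proof of Theorem 1.** Lemma 7 derives from the information function an ordinal labeling with $k$ colors, and shows that success is impossible if this labeling has a trap. Since $k+k_0<\alpha(P)$, we have $P>\mathrm{Ack}(k+k_0,k+k_0)$. So Lemma 9 provides a trap. ■

**Lemma 7** *For all $P$ and $k$ there is $\delta>0$ such that every uncoupled information function with $k$ messages gives rise to an ordinal labeling with the following property. If the labeling has a trap, then no strategy mapping succeeds in almost every two-action game of $\mathcal D_\delta(P)$ that has a PNE. For positional information the colors are the messages themselves.*

**Proof.** We begin with a standard use of Ramsey's theorem (compare [12]). Let $\Gamma$ be a set of $R$ reals. For $n=2,\dots,P$ in turn, color each $2^n$-element subset of $\Gamma$ by the list of messages, indexed by player and by order, of the tables that have this subset as their range. If $R=R(P,k)$ is large enough, we obtain $\Gamma_0\subseteq\Gamma$ of size $P2^P$ such that the messages of $\Gamma_0$-valued tables depend only on their orders. This defines an ordinal labeling.

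Next we choose $\Gamma$. Fix $R$ disjoint closed intervals of positive length in $[-M,M]$, and let $\delta$ be smaller than the distances between them. Consider only tables with $\delta$-separated values in $[-M,M]$. For each $n$ and $i$, divide the tables on $[n]$ into *types* according to their order and the message of player $i$.

For a surjection $\pi:[n]\to[m]$ with $m<n$, put $w_\pi(J)=w(\pi^{-1}J)$. For a type $\Theta$, let $Z(\Theta,\pi)$ be the set of tables $v$ for which $\{w\in\Theta:w_\pi=v\}$ has positive measure in the remaining $2^n-2^m$ coordinates. Call $w$ *regular* if:

- $w_\pi\in Z(\Theta,\pi)$ for every $\pi$ and every type $\Theta$ containing $w$;
- the intersection $\Omega(w)$ of all the types and all the sets $Z(\cdot,\cdot)$ that contain $w$ has positive measure.

By Fubini's theorem, and since there are finitely many such sets, almost every table is regular. Choose one uniform random point in each interval. Almost surely we get a set $\Gamma$ such that all $\Gamma$-valued tables are regular.

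Suppose the resulting labeling has a trap. The trap involves at most $P2^P$ values, so after an increasing change of values we may assume they lie in $\Gamma_0$. Let $\Theta_i$ be the type of $u^i$ for player $i$, and let $\Omega=\Omega(v)$. By (T1) and regularity, $\Omega\subseteq Z(\Theta_i,\pi)$ for all $i$. In every game $(v^1,\dots,v^m)\in\Omega^m$, player $j$ gets the message $c_{m,j}(v)$, and the PNE are the local maxima of $v$.

In such a game the probability of an infinite history $h$ is a product $\prod_j p_j(h,v^j)$. Here $p_j(h,v^j)$ is the product over all periods of the probability that $j$ takes the action that $h$ prescribes, given his observations along $h$.

Suppose the strategy mapping succeeds in almost every game of $\Omega^m$. There are only countably many eventually periodic histories. So by Lemma 8 there are a history $h=(J_t)$, eventually consisting of local maxima of $v$, and sets $\Omega_j\subseteq\Omega$ of positive measure, such that $p_j(h,\cdot)>0$ on $\Omega_j$.

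By Fubini's theorem each set $U_i=\{w\in\Theta_i:w_\pi\in\Omega_{\pi(i)}\}$ has positive measure. Take any game $(w^1,\dots,w^n)\in\prod_iU_i$. It has the same PNE as $u$, and by (T3) there is at least one. By (T2), player $i$ uses the strategy of player $\pi(i)$ of the small game. Hence the history $(\pi^{-1}J_t)$ has probability $\prod_ip_{\pi(i)}(h,w^i_\pi)>0$. By (T4), a PNE is played in only finitely many of its periods. Thus the mapping fails on a set of games of positive measure. ■

**Lemma 8** *If a strategy mapping succeeds in a game of $\mathcal D_\delta(P)$, then some eventually periodic history that eventually consists of PNE has positive probability.*

**Proof.** Under (C) this holds because there are countably many eventually constant histories.

Under (F), the joint state of the automata is a finite Markov chain. Let $s$ be a reachable recurrent state. Starting from $s$, only PNE are played, since otherwise other profiles would have positive frequency.

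Given any finite history of play starting from $s$, the states of the players are independent. So the next profile has a product distribution. No two PNE differ in exactly one coordinate, so this distribution is a point mass. The play from $s$ is therefore deterministic. It is periodic because the chain returns to $s$. ■

To find traps we need a finite summary of a table. Fix an ordinal labeling with $k\ge2$ colors. For a table $w$ on $[n]$, the *class* of color $c$ is $Y_c(w)=\{i:c_{n,i}(w)=c\}$. Let $C(w)$ be the set of colors whose classes are nonempty.

Given a set $B\subseteq C(w)$ of *broken* colors, divide $[n]$ into named pieces. For $c\in C(w)\setminus B$, the whole class is one piece, named $c$. For $c\in B$, the $r$-th smallest member of the class is a piece by himself, named $(c,r)$. For a set $I$ of names, let $S_w(I)$ be the union of the corresponding pieces. The *$B$-pattern* of $w$ consists of:

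- the set of names;
- the ranking of the sets $I$ by $w(S_w(I))$;
- the list of those $I$ for which $S_w(I)$ is a local maximum of $w$.

A pattern determines $C(w)$, $B$, and the sizes of the broken classes. Its *size* is the number of names. If $B\ne C(w)$, the *width* of $w$ for this pattern is the size of the smallest unbroken class.

For $t\ge k$ there are at most $q(t)=(t+2)^t\,(2^t)!\,2^{2^t}$ patterns of size at most $t$. Put $H(t)=2^tq(t)$. A *random table* has independent entries, uniform on $[0,1]$.

**Lemma 9** *There is a constant $k_0$ such that if $P>\mathrm{Ack}(k+k_0,k+k_0)$, then every ordinal labeling with $k$ colors has a trap.*

**Proof.** Let $k\ge2$ and $P\ge k$, and suppose there is no trap. We bound $P$.

*Typical tables.* For a pattern $D$, let $t(D)$ be the larger of $k$ and the size of $D$. Call a table $w$ on $[n]$ *typical* if the following holds for each $B\subsetneq C(w)$, with corresponding pattern $D$ and width $s$. A random table on $[n]$ has pattern $D$ and width at least $s$ with probability at least $1/H(t(D))$.

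The tables that violate this for a given $D$ have probability less than $1/H(t(D))$, as one sees by taking the least $s$ for which it fails. Since $\sum_D1/H(t(D))\le\sum_{t\ge2}2^{-t}<1$, typical tables exist. Choose one, $w_n$, for each $k\le n\le P$.

*A tree.* List the classes of $w_n$ by increasing size. For $0\le h\le|C(w_n)|$, let $D_h(n)$ be the pattern in which the first $h$ classes are broken. The initial segments of the sequences $(D_0(n),D_1(n),\dots)$ form a rooted tree of depth at most $k+1$. We build it in steps $n=k,\dots,P$. Each step adds a node, because the last pattern of $w_n$ has size $n$ and all earlier patterns are smaller.

Suppose $m<n$, $h<|C(w_n)|$ and $D_h(m)=D_h(n)$. By typicality and Lemma 10, the width of $w_n$ for this pattern is less than $F(m)$, where $F$ is the function in that lemma. So $D_{h+1}(n)$ has size less than $m+F(m)$. Hence a node created at step $m$ has at most $g(m)=q(m+F(m))$ children. The root has at most $g(k)$ children. The function $g$ is nondecreasing and primitive recursive, and does not depend on $k$.

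*Counting.* The rest is the usual bound for lexicographic descent (see [6]). When a node of depth $r\le k$ is created at step $m$, give it $g(m)$ tokens of *level* $k-r$. The root starts with $g(k)$ tokens of level $k$. A node pays one token for each child. So step $n$ spends one token, and adds at most $g(n)$ tokens at each lower level.

Let $\Phi_0(y)=y+1$, and let $\Phi_{j+1}(y)$ be the result of applying $\Phi_j$ to $y$ a total of $y$ times. Every primitive recursive function is dominated by some $\Phi_j$. So there is an absolute constant $a$ with $\Phi_a(y)>y+g(y)$ for all $y\ge2$. Put $y_k=\Phi_a(k)$ and $y_{n+1}=\Phi_a(y_n)$. Then $n<y_n$, and before step $n$ each level has fewer than $y_n$ tokens.

We claim that if the steps $n,\dots,n'-1$, except possibly the last, spend tokens of level less than $j$, then $y_{n'}\le\Phi_{a+j}(y_n)$. For $j=0$ there is only one step. For $j+1$, no token of level $j$ is created before the last step. Cutting after each step of level $j$ therefore gives at most $y_n$ runs, and the claim for $j$ applies to each of them. This proves the claim.

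Taking $j=k+1$ gives
$$P<\Phi_{a+k+1}(\Phi_a(k))\le\Phi_{a+k+1}(\Phi_{a+k+1}(2))=\Phi_{a+k+2}(2).$$
Finally, $2\Phi_j(y)\le\mathrm{Ack}(j+1,2y)$ by induction on $j$. Indeed, $\mathrm{Ack}(j+2,2y)$ is the $(2y+1)$-st iterate of $\mathrm{Ack}(j+1,\cdot)$ at 1, and the first $y+1$ iterations already reach $2y$. Hence $P<\mathrm{Ack}(a+k+3,4)$. The choice $k_0=a+4$ also covers $k=1$. ■

**Lemma 10** *There is a nondecreasing primitive recursive function $F$ with the following property. Let $m\ge k\ge2$, let $v$ be a table on $[m]$, and let $D$ be its $B$-pattern for some $B\subsetneq C(v)$. Suppose that, for some $n\le P$, a random table on $[n]$ has pattern $D$ and width at least $F(m)$ with probability at least $1/H(m)$. Then there is a trap.*

**Proof.** Write $C=C(v)$ and $\gamma(j)=c_{m,j}(v)$. Let $w$ be the random table, and put $Y_L=\bigcup_{c\in L}Y_c(w)$. To *fix* some entries of $w$ means to give them definite values, while the other entries remain independent and uniform. Probabilities always refer to the entries not yet fixed.

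For a partition $\mathcal P$ of $[m]$, a *$\mathcal P$-set* is a union of cells. Given a map $\sigma$ from players to cells and a $\mathcal P$-set $J$, write $\sigma^{-1}J=\{i:\sigma(i)\subseteq J\}$. Let $\Delta(\sigma)$ be the family of these sets.

*Step 1: Fixing what is predictable.* We maintain a partition of $C$ into *groups* and a subevent $E$ of the event in the statement, such that $Y_L$ is constant on $E$ for every group $L$.

Call a group *exceptional* if it consists of one broken color. The groups define a partition $\mathcal P$ of $[m]$ and a surjection $\sigma:[n]\to\mathcal P$ as follows:

- If $L$ is not exceptional, then $\gamma^{-1}L$ is a cell, and $\sigma$ maps all of $Y_L$ to it.
- If $L$ is exceptional, then $\gamma^{-1}L$ is divided into singletons, and $\sigma$ maps $Y_L$ onto them by the increasing bijection.

Every $\mathcal P$-set $J$ has the form $S_v(I)$, and then
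$$\sigma^{-1}J=S_w(I)\quad\text{for all }w\in E.\tag{1}$$

We also maintain a number $\rho>0$. The entries in $\Delta(\sigma)$ are fixed, at distance at least $\rho$ from one another and from 0 and 1, and $\Pr(E)\ge\rho$.

This is arranged as follows. Suppose $\Pr(E)\ge r$, the entries already fixed are $r$-separated in this sense, and the other entries in $\Delta(\sigma)$ are drawn at random. With probability at least $r/2$, the event $E$ retains probability at least $r/2$. Since $|\Delta(\sigma)|\le2^m$, separation by $r/4^{m+2}$ fails with probability at most $r/4$. So we can fix these entries with $\rho=r/4^{m+2}$.

Start with the single group $C$ and $r=1/H(m)$. Given $\rho$, put
$$d=d_0(m)+(2^{m+1}/\rho)^{2^{m+1}},$$
where $d_0$ is the function in Lemma 11. Suppose some $L\subseteq C$ is not a union of groups, and $\Pr(E\cap\{Y_L=S\})\ge\rho2^{-d-2}$ for some $S$. Then cut the groups by $L$, replace $E$ by $E\cap\{Y_L=S\}$, and fix the new entries as above with $r=\rho2^{-d-2}$.

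This happens fewer than $m$ times. At the end,
$$\Pr(E\cap\{Y_L=S\})<\rho2^{-d-2}\quad\text{for all }S,\text{ if }L\text{ is not a union of groups.}\tag{2}$$
The final values of $1/\rho$ and $d$ are bounded by a primitive recursive function of $m$. Choose $F$ so that always $F(m)\ge d+2+2^m+\rho^{-2}$. Note that $n\ge F(m)$.

*Step 2: No $\mathcal P$-set is a local maximum of $v$.* If $J$ were one, then by (1) and the equality of patterns, $\sigma^{-1}J$ would be a local maximum of every $w\in E$. Its value is at most $1-\rho$, and at least $n-2^m$ of its neighbors are not fixed. This gives $\Pr(E)\le(1-\rho)^{n-2^m}<\rho$, a contradiction.

*Step 3: What remains is unpredictable.* For $w\in E$, choose $\beta(i)$ uniformly among the members of $\sigma(i)$ whose color under $\gamma$ is $c_{n,i}(w)$, independently for all $i\in[n]$. Off $E$, define $\beta$ arbitrarily. Choose a player $i_0\in Y_L$ for a group $L$ that contains an unbroken color, and put $N=[n]\setminus\{i_0\}$. The restriction of $\sigma$ to $N$ is still surjective.

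Let $K\subseteq[m]$ not be a $\mathcal P$-set, and let $X,S\subseteq N$ with $|X|\le d$. Put $X^+=X\cup\{i_0\}$. We claim that
$$\Pr(E\cap\{\beta^{-1}K\text{ and }S\text{ differ outside }X^+\})\ge\rho/(2m)\ge1/d.\tag{3}$$

Suppose first that $K$ splits $\gamma^{-1}(c)$ for some color $c$ whose group is not exceptional. If $\{c\}$ is not a group, then (2) gives $\Pr(E\cap\{Y_c\subseteq X^+\})\le\rho/2$. If $\{c\}$ is a group, then $c$ is unbroken, so $|Y_c|>d+1$ and this probability is zero. A player in $Y_c\setminus X^+$ falls on each side of $K$ with probability at least $1/m$. This gives (3).

Otherwise $K$ is the union of some cells of exceptional groups and a set $\gamma^{-1}L$, where $L$ avoids the exceptional groups and is not a union of groups. If $\beta^{-1}K$ agrees with $S$ outside $X^+$, then $Y_L$ is confined to $2^{d+1}$ values. By (2) this part of $E$ has probability at most $\rho/2$, and (3) follows again.

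*Step 4: Planting the small game.* Choose $j_0$ such that $G=E\cap\{\beta(i_0)=j_0\}$ has probability at least $\rho/m$. For $S\subseteq N$ put
$$W(S)=(w(S),\,w(S\cup\{i_0\})).$$
If $S\notin\Delta(\sigma|_N)$, neither entry has been fixed.

Consider arrays of pairs $z(J)\in[0,1]^2$, indexed by the sets $J\subseteq[m]$ that are not $\mathcal P$-sets. The *main* entry of $z(J)$ is the second if $j_0\in J$, and the first otherwise. The other is the *side* entry. Let $V$ be the set of arrays such that:

- the main entries, together with the fixed values $w(\sigma^{-1}J)$ at the $\mathcal P$-sets $J$, form a table $v'$ with the same order as $v$;
- each side entry exceeds the corresponding main entry.

By (1), the fixed values are already ranked as in $v$. The gaps that they leave in $[0,1]$ have length at least $\rho$, and an array has fewer than $2^{m+1}$ entries. So $V$ contains a box with sides $\rho/2^{m+1}$, and its measure is at least $1/d$.

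By (3), Lemma 11 applies to $N$, $W$, $\beta|_N$, $E$, $G$ and $V$, with all the remaining randomness as $\omega$. Extend the surjection $\pi$ that it gives by $\pi(i_0)=j_0$. Now at most $2^{m+1}$ entries are fixed, and each event
$$E_i=E\cap\{\beta(i)=\pi(i)\},\qquad i\in[n],$$
has probability at least $2^{-n}$.

For each $i$, let $u^i$ be the table of any outcome in $E_i$. Then (T1) holds for $v'$. Also $c_{n,i}(u^i)=\gamma(\pi(i))=c_{m,\pi(i)}(v')$, which is (T2). A local maximum $J$ of $v'$ is not a $\mathcal P$-set, by Step 2. At $\pi^{-1}J$, player $i_0$ gains by deviating, since he moves from the main entry to the side entry. This is (T4).

*Step 5: Planting an equilibrium.* It remains to choose the outcomes so that (T3) holds. Say that a pair $\{S,S\triangle\{i\}\}$ is *blocked* for $i$ if one of its entries is fixed, or if one of the two strict inequalities between its entries has probability zero within $E_i$.

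For given $i$ these pairs are disjoint. So the comparisons on pairs with no fixed entry are independent fair coins. Since $\Pr(E_i)\ge2^{-n}$, at most $n$ such pairs are blocked.

Thus at most $2n(2^{m+1}+n)<2^n$ sets belong to a pair that is blocked for some player. Take any other set $S^*$. For each $i$, choose an outcome in $E_i$ with $u^i(S^*)>u^i(S^*\triangle\{i\})$. Then $S^*$ is a PNE. ■

The next lemma concerns the following setting. We are given a finite set $N$, a partition $\mathcal P$ of $[m]$ with $m\ge2$, and a surjection $\sigma:N\to\mathcal P$. The probability space has independent coordinates $W(S)$, uniform on $[0,1]^2$, for the subsets $S$ of $N$ outside $\Delta(\sigma)$, and one more independent coordinate $\omega$. On it are defined a random map $\beta:N\to[m]$ and an event $E$ on which $\beta(i)\in\sigma(i)$ for all $i$.

Let $\Lambda(K,X,S)$ be the event that $\beta^{-1}K$ and $S$ differ outside $X$. Call $E$ *$(d,\mu)$-flexible* if $\Pr(E\cap\Lambda(K,X,S))\ge\mu$ whenever $K$ is not a $\mathcal P$-set, $X,S\subseteq N$, and $|X|\le d$.

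**Lemma 11** *Let $d_0(m)=2^{200m\cdot 6^m}\le d\le|N|$. Suppose that $E$ is $(d,1/d)$-flexible, and that $G\subseteq E$ has probability at least $1/d$. Let $V$ be a Borel set of measure at least $1/d$ of arrays $z(J)\in[0,1]^2$, indexed by the sets $J\subseteq[m]$ that are not $\mathcal P$-sets.*

*Then there are a surjection $\pi:N\to[m]$ with $\pi(i)\in\sigma(i)$, and an array $z\in V$, with the following property. After fixing $W(\pi^{-1}J)=z(J)$ for all these $J$, the event $G$ and all the events $E\cap\{\beta(i)=\pi(i)\}$ have probability at least $2^{-|N|}$.*

**Proof.** We refine $\mathcal P$ in stages until all its cells are singletons. The cuts that involve the fewest unpredictable players are made first.

At each stage we have data as in the setting above, the current section of $V$, a list of events, and numbers $d\le|N|$ and $e$. With $\mu=d^{-e}$, they satisfy:

(a) $E$ is $(d,\mu)$-flexible.

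(b) The list has at most $d^e$ events. Each of them, and $E$, has probability at least $\mu$.

(c) $V$ has measure at least $\mu$.

Initially $e=1$ and the list consists of $G$. A stage will replace $(d,e)$ by $(d',15e)$ with $d'\ge d^{1/6}$. There are fewer than $m$ stages, so always $d\ge2^{200m}$ and $e\le15^m$.

*Choosing the refinement.* Put $\nu=\mu/(2m)$. For a positive integer $x$, call a strict refinement $\mathcal Q$ of $\mathcal P$ *$x$-rigid* if there are $X\subseteq N$ and $\tau:N\setminus X\to\mathcal Q$ with
$$|X|\le|\mathcal Q|\,x,\qquad\Pr(E\cap\{\beta(i)\notin\tau(i)\text{ for some }i\notin X\})\le|\mathcal Q|\,\nu/x.$$
Every strict refinement is $|N|$-rigid. Take the least $x$ for which an $x$-rigid refinement exists. Then take such a refinement $\mathcal Q$ with the largest number of cells, together with its $X$ and $\tau$.

Call a $\mathcal Q$-set *new* if it is not a $\mathcal P$-set. Applying (a) to a new set shows that $|X|>d$. Hence $x>d/m\ge\sqrt d$.

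Let $E'$ be the part of $E$ on which $\beta(i)\in\tau(i)$ for all $i\notin X$. Then $\Pr(E')\ge\mu/2$, and so $\tau(i)\subseteq\sigma(i)$. We have two inequalities, valid for all $S$:
$$\Pr(E'\cap\Lambda(K,X\cup X',S))>\nu/x\quad\text{if }K\text{ is not a }\mathcal Q\text{-set and }|X'|\le x;\tag{4}$$
$$\Pr(E\cap\Lambda(K,X',S))>2m\nu/x\quad\text{if }K\text{ is not a }\mathcal P\text{-set and }|X'|\le x/m.\tag{5}$$
If (4) failed, cutting $\mathcal Q$ by $K$ would give an $x$-rigid partition with more cells. If (5) failed, cutting $\mathcal P$ by $K$ would give an $\lfloor x/m\rfloor$-rigid partition.

*Many players can go either way.* Put $\eta=\nu/(mx)^2$. Call $j$ an *option* of $i$ if $\Pr(E\cap\{\beta(i)=j\})\ge\eta$. Every player has an option, and all his options lie in $\sigma(i)$.

For a new set $K$, let $X_K$ consist of the players in $X$ who have options both inside and outside $K$. Let $S$ consist of $\tau^{-1}K$ and the players in $X$ all of whose options lie in $K$. On $E\cap\Lambda(K,X_K,S)$, either $E'$ fails, or $\beta(i)$ is not an option for some $i\in X$. So this event has probability at most
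$$m\nu/x+m^2x\eta=(m+1)\nu/x.$$
By (5), $|X_K|>x/m$.

*A random assignment.* For each $i\in X$ choose an option $j_i$ uniformly, independently of everything else. Let $\tau(i)$ be the cell of $\mathcal Q$ that contains $j_i$. For a new set $K$ and any $S$, the probability that $\tau^{-1}K=S$ is at most $(1-1/m)^{x/m}\le \exp(-x/m^2)$.

Put $\varepsilon=2^m\exp(-x/m^2)$. Any given set is among the sets $\tau^{-1}K$, with $K$ new, with probability at most $\varepsilon$. Applied to the empty set, this shows that $\tau$ is surjective with probability at least $1-\varepsilon$.

Now draw the coordinates $W(S)$ with $S\in\Delta(\tau)\setminus\Delta(\sigma)$. Let $\Pr'$ denote probability after they are fixed. We need three things.

First, consider $E'$, the listed events, and the events $E\cap\{\beta(i)=j\}$ with $i\in X$ and $j$ an option of $i$. Each has probability at least $\eta$, and none depends on the choices $j_i$. By Lemma 12 and Markov's inequality, they all keep at least half of their probability, except with probability at most
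$$(1+d^e+m^2x)\,4\varepsilon/\eta.\tag{6}$$

Second, for each $K$ the events $G_S=E'\cap\{\beta^{-1}K\setminus X=S\}$ are disjoint. By Lemma 12, $\sum_S(\Pr'(G_S)-\Pr(G_S))^2$ has expectation at most $\varepsilon$. The same holds for $(\Pr'(E')-\Pr(E'))^2$. So, except with probability at most
$$(2^m+1)\sqrt\varepsilon,\tag{7}$$
none of these probabilities, for any $K$, changes by more than $\varepsilon^{1/4}$. Put $d'=\lfloor\sqrt x\rfloor$. When $|X'|\le d'$, the event in (4) is $E'$ with at most $2^{d'}$ of the events $G_S$ removed. Its probability therefore changes by at most
$$(2^{d'}+1)\,\varepsilon^{1/4}.\tag{8}$$

Third, if $\tau$ is surjective, the sets $\tau^{-1}K$ with $K$ new are distinct and lie outside $\Delta(\sigma)$. The values drawn there are then independent and uniform. By (c), with probability at least $(1-\varepsilon)\mu/2$, the map $\tau$ is surjective and the section of $V$ at $z(K)=W(\tau^{-1}K)$ has measure at least $\mu/2$.

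We have $1/\mu<x^{2e}$, $e\le15^m$ and $x\ge2^{100m}$. So the factor $\exp(-x/m^2)$ dominates in (6)–(8). The sum of (6) and (7) is less than $\mu/4<(1-\varepsilon)\mu/2$, and (8) is less than $\nu/(2x)$. Hence some outcome has all three properties. Fix it.

*The next stage.* Add the events $E\cap\{\beta(i)=j_i\}$, $i\in X$, to the list. Then replace $\mathcal P,\sigma,E$ by $\mathcal Q,\tau,E'$, replace $V$ by its section, and redefine $\beta(i)$ as the constant $j_i$ for $i\in X$.

By (4) and (8), the new $E$ is $(d',\nu/(2x))$-flexible. All the lower bounds needed in (a)–(c) are at least $\eta/2\ge x^{-2e-3}$, and the list has at most $x^{2e+3}$ events. Since $\sqrt d<x\le(d')^3$, conditions (a)–(c) hold for $(d',15e)$, and $d^{1/6}\le d'\le|N|$.

At the end $\sigma$ is a surjection $\pi:N\to[m]$, and the fixed values form an array in $V$. The final $E$ and all listed events have probability at least $|N|^{-15^m}\ge2^{-|N|}$.

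Consider the original event $E\cap\{\beta(i)=\pi(i)\}$. If $i$ never belonged to $X$, it contains the final $E$. Otherwise it contains the event listed when $i$ first belonged to $X$, because $j_i$ is his only option from then on, and so $\pi(i)=j_i$. ■

The last lemma is a standard estimate from the theory of noise sensitivity (compare [3]).

**Lemma 12** *Let $G$ be an event in a product of finitely many probability spaces. Let $R$ be an independent random set of coordinates that contains each coordinate with probability at most $\varepsilon$. Let $\Pr'(G)$ be the probability of $G$ given $R$ and the values of the coordinates in $R$. Then $\mathbb E(\Pr'(G)-\Pr(G))^2\le\varepsilon\Pr(G)$.*

**Proof.** Let $1_G=\sum_If_I$ be the orthogonal Hoeffding decomposition, indexed by sets of coordinates. Then $\Pr'(G)=\sum_{I\subseteq R}f_I$. So the expectation equals $\sum_{I\ne\emptyset}\Pr(I\subseteq R)\,\|f_I\|_2^2\le\varepsilon\|1_G\|_2^2$. ■

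**Proof of Theorem 3.** 1) A player stores a payoff $r$ as $\lfloor r/\delta\rfloor$, which preserves all comparisons between his payoffs. In the first period everybody plays his first action and stores his payoff.

From then on the players can hold a *poll*, as in [1]. Each plays his second action for "yes" and his first for "no." A player's payoff differs from the stored one exactly when somebody said yes.

Step 1: Each player draws a name uniformly from $\{0,1\}^P$, by mixing between two actions for $P$ periods.

Step 2: For every pair of a message and a name, the players poll whether somebody holds this pair. All of them learn the vector $y$ whose $c$-th coordinate is the number of occupied pairs with message $c$. If $y$ is one of $x_2,\dots,x_P$, they go to Step 3. Otherwise they return to Step 1.

Let $n$ be the true number of players. Always $y\preceq x_n$. So $y=x_m$ forces $m=n$, and then no two players hold the same pair. Conversely, if all names are distinct then $y=x_n$. Thus Step 3 is reached almost surely. At that point every player knows $n$ and has his own index, the rank of his pair.

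Step 3: The players search exhaustively, as in [1]. They run through $[T]^n$ and record their payoffs. A player who is asked for an action he does not have uses his first action. Then, for each element of $[T]^n$ in turn, they poll whether somebody's action in it is unavailable or is not a best reply. The first element with no objection is a PNE, and they play it forever.

All this needs only finite memory, so (F) and (C) hold.

2) If $x_m\preceq x_n$, there is a surjection $\pi:[n]\to[m]$ that preserves messages. Take any table $v$ on $[m]$. Give all $n$ players one table that satisfies (T1) and whose other entries exceed all entries of $v$. Its maximum is a PNE. At any profile $\pi^{-1}J$, a player who shares his image under $\pi$ with another player gains by deviating. This is a trap, and Lemma 7 applies. ■

**Proof of Theorem 4.** Put $\mathrm{Ack}(d,-1)=1$. For $d\ge1$ and $h\ge0$ there is a lexicographically decreasing sequence of nonnegative integer $d$-vectors whose coordinate sums are $h,h+1,\dots,\mathrm{Ack}(d,h-1)-1$. This is due to Moreno Socías [11] (see also [9, Proposition 2.3]), and we recall the construction.

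For $d=1$ take the single vector $(h)$. To pass from $d$ to $d+1$, put $r_0=0$ and $r_{s+1}=\mathrm{Ack}(d,r_s-1)+1$. For $s=0,\dots,h$, list the vectors $(h-s,z)$, where $z$ runs through the $d$-dimensional sequence that starts at sum $r_s$. The sums are consecutive, and the last is $r_{h+1}-2=\mathrm{Ack}(d+1,h-1)-1$.

No vector in such a sequence is coordinatewise below a later one. Now add 1 to every coordinate. We see that a support of $d$ messages, first used for $n\ge d$ players, provides censuses for all numbers of players from $n$ to
$$\mathrm{Ack}(d,n-d-1)+d-1.$$
For $d=1,2,3$ this number is $n$, $2n-2$ and $2^{n-1}-1$, respectively. Censuses with different supports are never related by $\preceq$, so the supports can be used one after another.

- With two messages, the singletons cover $2$ and $3$, and the pair covers $4$–$6$.
- With three messages, the singletons cover $2$–$4$. The pairs cover $5$–$8$, $9$–$16$ and $17$–$32$. The triple covers $33$ to $2^{32}-1$.
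- With $k\ge3$ messages, the singletons cover $2$ to $k+1$, and one pair covers $k+2$ to $2k+2$. The full set then reaches $\mathrm{Ack}(k,k+2)+k-1\ge\mathrm{Ack}(k,k)$. ■

**Proof of Corollary 6.** Consider games in which all players have the same two actions. The common message is a function of $u^1$ alone and also of $u^2$ alone, so it depends only on $n$. If $m<n$ have the same message, then $x_m\preceq x_n$. By Theorem 3, distinct messages for $n=2,\dots,P$ are necessary and sufficient. ■

## 6 Discussion

1. The messages in Theorem 4 ignore payoffs, while Theorem 1 allows any dependence on own payoffs. So such dependence saves at most $k_0$ messages. We have not optimized $k_0$, and we do not know whether it ever saves even one. The exact value of $\kappa(P)$ remains open.

2. The information is needed only to remove the last small chance of error. Without it, the players can draw long random names and assume that they are distinct, which fails with arbitrarily small probability. The messages allow them to verify that the names are distinct, although no single message reveals the number of players.

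3. Like the dynamics in [1], those of Theorem 3 are coordinated searches, and their memory grows with $P$. They identify the limit of what is possible, and are not meant as a description of behavior. It would be interesting to find an adaptive rule, in the spirit of [13], that achieves almost sure convergence with so few messages.
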